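# On Approximate Learning by Feedforward Circuits with Two Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a circuit with one hidden layer can be trained in polynomial time when its size is tied to the size of the training set.

Our first objective is the *success ratio*. DasGupta and Hammer proved that a relative error $c/k^3$ is NP-hard to achieve for threshold circuits with $k$ hidden nodes, varying input dimension, and between $k^{3.5}$ and $k^4$ examples. We show that a relative error $1/2-\varepsilon$ is NP-hard to achieve *even if* there are only *two inputs* and $O(k)$ examples, the examples can be loaded without error, and the algorithm may use any constant multiple of $k$ hidden nodes. The error bound, the input dimension, and the order of the number of examples are all optimal. The result extends to sigmoidal and semilinear hidden nodes with a separated output.

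Our second objective is the *failure ratio*. For the same threshold architectures it is NP-hard to approximate within $1/2-\varepsilon$ times the number of examples, which is again optimal.

## 1 Introduction

Training a feedforward circuit means choosing weights that reproduce a given set of examples. Hardness results for this task say little about practice if they insist on a perfect fit, need very many inputs, or concern a circuit that is tiny compared with the data. In this paper we remove these three features simultaneously for circuits with one hidden layer.

The exact problem, called *loading*, is well understood. Blum and Rivest [4] proved it NP-hard for two hidden threshold nodes and varying input dimension. In the plane, Megiddo [19] proved the hardness of separating two point sets by a given number of lines. Froese and Hertrich [11] proved that exact training is NP-hard for circuits with two inputs, a varying number of threshold or ReLU nodes, and a linear output. They left open how the input dimension affects additive approximation of the training error.

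In the approximate problem one maximizes the *success ratio*, the fraction of examples classified correctly. Bartlett and Ben-David [3] obtained hardness for a relative error that decreases with the number $k$ of hidden nodes. DasGupta and Hammer [8, Theorem 3] treated the case where circuit and training set grow together. They showed that a relative error below $c/k^3$ is NP-hard to achieve on loadable sets $P$ with $k^{3.5}\le |P|\le k^4$. Optimal error bounds were later found in other regimes. For a single threshold node, it is hard to reach success ratio $1/2+\varepsilon$ on almost loadable sets [10, 13]. Khot and Saket [17] proved the same, unless NP = RP, for sets loadable by an intersection of two halfspaces and hypotheses built from any constant number of halfspaces. Cryptographic assumptions give hardness for arbitrary hypotheses [18]. All these approximation results use a growing input dimension.

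Our main result, Theorem 3, concerns sets of $O(k)$ distinct points in the plane. For all constants $\varepsilon>0$ and $\lambda\ge1$, it is NP-hard to tell whether $k$ hidden nodes classify all the points correctly, or $\lambda k$ hidden nodes classify at most a fraction $1/2+\varepsilon$ correctly. The reduction is deterministic and the weights are unrestricted. This brings the error bound, the dimension, and the training set size in the theorem of [8] to their limits. To our knowledge, no constant relative error was previously known to be hard in any fixed dimension. Unlike in [17], $k$ has to grow, because the problem is polynomial when both $k$ and the dimension are fixed.

The proof builds on several known ideas. We reduce from Khot's smooth label cover problem [16]. We use a noisy linear test with Fourier decoding in the manner of Håstad [15] and, over the integers, Guruswami and Raghavendra [14]. Cutting a linear order into a bounded number of segments and controlling the loss by hypercontractivity comes from work on ordering problems [12]. Constraints are placed at crossings of strips in the plane, as in [11], and the points lie on a stretched grid of Bukh, Matoušek, and Nivasch [7]. What we add is a test that is sound against the *sign* of a sum of arbitrary real functions, together with a planar layout in which its noise can be repaired by few hidden nodes.

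## 2 The Model and Notation

We write $[N]=\{1,\dots,N\}$ and use the labels $\pm1$. Let $H(t)=1$ for $t\ge0$ and $H(t)=0$ otherwise, and put $\mathrm{sg}=2H-1$. An *$(n,k,1)$-$H$-circuit* computes
$$\boldsymbol x\mapsto \mathrm{sg}\Big(v_0+\sum_{t=1}^k v_t\,H(\alpha_t(\boldsymbol x))\Big),$$
where the $\alpha_t:\mathbb R^n\to\mathbb R$ are affine and the $v_t$ are real. The argument of $\mathrm{sg}$ is the *output activation*.

Following [8], $m_L$ denotes the success ratio of a circuit on a training set $P$. If opt is the best success ratio for the architecture, the *relative error* is $(\mathrm{opt}-m_L)/\mathrm{opt}$. When errors are unavoidable, the *failure ratio* $m_f$ is the number of errors divided by the least possible number.

A *rectangle* in the grid $[N]^2$ is a product of two intervals. The *quadrant* with *corner* $(p_0,p_0')$ is $\{(p,p'):p\ge p_0,\ p'\ge p_0'\}$. We call $p$ the column and $p'$ the row, and we identify sets with their indicator functions. Every rectangle is a signed sum of at most four quadrants. Expectations and norms refer to the uniform distribution unless another one is specified.

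Besides the inequalities of Chebyshev and Hoeffding we use two standard facts.

**(F1)** [1] Let $0<d\le n$. The functions $\mathrm{sg}\circ f$, with $f$ in a real vector space of dimension at most $d$, produce at most $(\mathrm en/d)^d$ value vectors on any $n$ points.

**(F2)** (Symmetrization and the maximal inequality, see [6].) Let $\omega_1,\dots,\omega_n$ be independent, not necessarily identically distributed. If a finite class of $\pm1$-valued functions $g$ produces at most $\Pi$ value vectors on any $n$ points, then
$$\mathbb E\max_g\frac1n\sum_{t}\big(g(\omega_t)-\mathbb E\,g(\omega_t)\big)\le2\sqrt{2\ln\Pi/n}.$$

## 3 Approximating the Success Ratio $m_L$

We first prove hardness for classification by linear combinations of quadrants. Section 3.1 transfers this to circuits. The starting point is the following problem.

**Definition 1 (Label Cover).** *An instance consists of a simple bipartite graph $(U,W,E)$ without isolated vertices and a map $\psi_e:[R]\to[r]$ for each edge $e$. A labeling assigns $a_u\in[r]$ to each $u\in U$ and $a_w\in[R]$ to each $w\in W$. It satisfies $e=(u,w)$ if $\psi_e(a_w)=a_u$. The* value *is the largest fraction of edges satisfied by a labeling. The instance is* $s$-smooth *if, for every $w$ and all $a\ne a'$, at most a fraction $s$ of the edges $e$ at $w$ have $\psi_e(a)=\psi_e(a')$.*

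**Theorem 1.** [2, 9, 16, 20] *For every $s>0$ there are constants $r,R,\Delta$ and a polynomial time reduction from SAT to $s$-smooth label cover instances with label sets $[r],[R]$ and degrees at most $\Delta$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $s$.*

Without smoothness, this is parallel repetition [20] applied to the regular form [9] of the PCP theorem [2], and all vertices of $W$ have the same degree. We recall how the method of [16] adds smoothness while keeping the degrees bounded. Let $t=\lceil1/s\rceil$. For each position $i$ and edge $e=(u,w_i)$, join $(w_1,\dots,w_t)\in W^t$ to the tuple in which $u$ replaces $w_i$. Labels are tuples, and the new map applies $\psi_e$ at position $i$ and the identity elsewhere. Value $1$ is preserved. The edges split into copies of the old instance, so the value does not increase. Two label tuples that differ at position $i_0$ can have equal images only when $i=i_0$, which gives smoothness.

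**A Test with Three Summands.** Fix integers $B,\ell\ge2$ and put
$$\rho=1/B,\qquad L=B\ell,\qquad X=\{0,\dots,\ell-1\}^r,\qquad Y=\mathbb Z_L^R .$$
For $\psi:[R]\to[r]$ and $z\in Y$, let $\mathcal D_{\psi,z}$ be the following distribution of triples $(x,y,b)$. Choose $x\in X$ and $b\in\{\pm1\}$ uniformly and independently. Then, independently for each $a\in[R]$, set
$$y_a=z_a-x_{\psi(a)}+b \pmod L$$
with probability $1-\rho$, and choose $y_a$ uniformly otherwise.

Represent the coordinates of $y$ and $z$ by $0,\dots,L-1$. For uniform $z$, a reduction modulo $L$ is needed with probability at most $\ell/L=\rho$. Hence for each $a$,
$$\Pr\big[x_{\psi(a)}+y_a-z_a\ne b\text{ in }\mathbb Z\big]\le2\rho. \tag{1}$$

Let $\sigma$ and $\tau$ be linear orders on $X$ and $Y$. Call $O\subseteq X\times Y$ *increasing* if it is closed under increasing either component. Define
$$\Phi_\psi(\sigma,\tau,z)=\max_{O\text{ increasing}}\Big(\Pr[(x,y)\in O\mid b=1]-\Pr[(x,y)\in O\mid b=-1]\Big)\in[0,1],$$
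with probabilities under $\mathcal D_{\psi,z}$. Let $\bar\Phi_\psi(\sigma,\tau)$ be its average over $z$. If $F:X\to\mathbb R$ and $G:Y\to\mathbb R$ are nondecreasing in $\sigma$ and $\tau$, then for every real $\gamma$,
$$\mathbb E_{\mathcal D_{\psi,z}}\big[b\cdot\mathrm{sg}(F(x)+G(y)+\gamma)\big]\le\Phi_\psi(\sigma,\tau,z). \tag{2}$$

We bound $\bar\Phi$ by Fourier analysis on $Y$. Let $\omega=\mathrm e^{2\pi\mathrm i/L}$ and write $g(y)=\sum_\beta\hat g(\beta)\omega^{\beta\cdot y}$, where the coordinates of $\beta$ are integers in $(-L/2,L/2]$. Let $\deg\beta$ be the size of the support of $\beta$. The first lemma is a version of Bonami's inequality [5].

**Lemma 1.** *Let $K$ be a positive integer. If $\hat g(\beta)=0$ whenever some $|\beta_a|>K$, then $\|g\|_4^2\le\sum_\beta(8K)^{\deg\beta}|\hat g(\beta)|^2$.*

*Proof.* We use induction on $R$, the case $R=0$ being trivial. Write $g=g_0+g'$ with $g'=\sum_{0<|t|\le K}\omega^{ty_R}g_t$, where no $g_t$ depends on $y_R$. Pointwise,
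$$|g|^4\le|g_0|^4+4|g_0|^2\,\mathrm{Re}(\overline{g_0}\,g')+8|g_0|^2|g'|^2+3|g'|^4 .$$
The second term has mean zero, so Cauchy–Schwarz gives $\|g\|_4^2\le\|g_0\|_4^2+4\|g'\|_4^2$. Moreover $\|g'\|_4^2\le2K\sum_{t\ne0}\|g_t\|_4^2$. Now apply the induction hypothesis to each $g_t$. □

**Lemma 2.** *For every $\delta\in(0,1)$ and $B\ge2$ there are $s>0$ and an integer $\ell_0\ge2$ with the following property. Take any $s$-smooth label cover instance of value at most $s$, and let $\ell=r\ell_0$. Then for all linear orders $\sigma_u$ on $X$ $(u\in U)$ and $\tau_w$ on $Y$ $(w\in W)$,*
$$\mathbb E_{e=(u,w)}\ \bar\Phi_{\psi_e}(\sigma_u,\tau_w)\le\delta .$$

*Proof.* Put $q=\lceil8/\delta\rceil$ and $\eta=\frac13(\delta/(8q))^2$. Choose positive integers $D,K,Q,D'$, in this order, such that
$$(1-\rho)^{2D}\le\eta,\qquad \Big(\frac B{2K}\Big)^2\le\eta,\qquad \frac{(8K)^D}{\sqrt Q}\le\eta,\qquad(1-\rho)^{2D'}\le\eta':=\frac\eta Q .$$
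Set $s=\min\{\eta/D,(\eta'/D')^2\}$ and $\ell_0=qQ$. None of these numbers depends on $r$ or $R$.

For each $u$, cut $X$ into $q$ segments $X_1<\dots<X_q$ of equal size in the order $\sigma_u$, and put $f_i=\mathbf 1_{X_i}-1/q$. For each $w$, cut $Y$ into $Q$ segments of equal size in the order $\tau_w$, with indicators $g_1,\dots,g_Q$. The dependence on $u$ and $w$ is suppressed.

*Step 1: passing to segments.* Fix $e=(u,w)$ and $z$. Let $\mathbb E_b$ and $\Pr_b$ refer to $\mathcal D_{\psi_e,z}$ conditioned on $b$. For $f:X\to\mathbb R$ put
$$V_b(f)=\sum_{j=1}^Q\big(\mathbb E_b[f(x)g_j(y)]\big)^2 .$$
A final segment $S$ of the order $\tau_w$ consists of some of the $Q$ segments and a part of at most one more. Since $|f_i|\le1$,
$$\big|\mathbb E_b[f_i(x)\mathbf 1_S(y)]\big|\le\sum_j\big|\mathbb E_b[f_ig_j]\big|+\max_j\mathbb E_b[g_j]\le\sqrt{QV_b(f_i)}+\sqrt{V_b(1)}. \tag{3}$$

Let $O$ be increasing. Its sections $S_x=\{y:(x,y)\in O\}$ are final segments that grow with $x$. Put $p_b=\mathbb E_{x'\in X}\Pr_b[y\in S_{x'}]$, where $x'$ is independent of the test. If $S_i$ is the section at the largest element of $X_i$, then
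$$\Pr\nolimits_b[O]\le\frac1q\sum_i\Pr\nolimits_b[y\in S_i]+\sum_i\mathbb E_b[f_i(x)\mathbf 1_{S_i}(y)].$$
The first term is at most $p_b+1/q$, because $S_i\subseteq S_{x'}$ for all $x'\in X_{i+1}$. The sections at the smallest elements give the corresponding lower bound. By (3),
$$\big|\Pr\nolimits_b[O]-p_b\big|\le\frac1q+\sum_i\sqrt{QV_b(f_i)}+q\sqrt{V_b(1)} .$$
The law of $y$ depends on $(x,b)$ only through $x-(b,\dots,b)$. The laws of this vector for $b=1$ and $b=-1$ have total variation distance at most $2r/\ell\le2/q$. Thus $|p_1-p_{-1}|\le2/q$, and
$$\Phi_{\psi_e}(\sigma_u,\tau_w,z)\le\frac4q+\sum_{b=\pm1}\Big(\sum_i\sqrt{QV_b(f_i)}+q\sqrt{V_b(1)}\Big). \tag{4}$$

*Step 2: averaging over $z$.* For $\alpha\in\mathbb Z_L^r$ let $\tilde f(\alpha)=\mathbb E_{x\in X}f(x)\omega^{-\alpha\cdot x}$. Define $\psi_e\beta\in\mathbb Z_L^r$ by $(\psi_e\beta)_t=\sum_{a:\psi_e(a)=t}\beta_a$. By the definition of the test,
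$$\mathbb E_b\big[f(x)\omega^{\beta\cdot y}\big]=\omega^{\beta\cdot z+b\sum_a\beta_a}\,(1-\rho)^{\deg\beta}\,\tilde f(\psi_e\beta).$$
The numbers $\mu_w(\beta)=\sum_j|\hat g_j(\beta)|^2$ form a probability distribution that depends only on $w$. Parseval's identity in the variable $z$ gives
$$\mathbb E_zV_b(f)=\mathbb E_{\beta\sim\mu_w}\Big[(1-\rho)^{2\deg\beta}\,|\tilde f(\psi_e\beta)|^2\Big]. \tag{5}$$
For $f=1$ and $f=f_i$ the term in brackets is at most $1$.

*Step 3: $\mathbb E_{e,z}V_b(1)\le3\eta$.* Fix $w$. Let $\Omega$ be the set of $\beta$ with $\deg\beta\le D$ and all $|\beta_a|\le K$. Let $g_j^*$ be the part of the Fourier expansion of $g_j$ with frequencies in $\Omega$. By Hölder's inequality and Lemma 1,
$$\|g_j^*\|_2^2=\langle g_j^*,g_j\rangle\le\|g_j^*\|_4\|g_j\|_{4/3}\le(8K)^{D/2}\|g_j^*\|_2\,Q^{-3/4}.$$
Therefore $\mu_w(\Omega)=\sum_j\|g_j^*\|_2^2\le(8K)^DQ^{-1/2}\le\eta$.

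Now let $\beta\notin\Omega$. If $\deg\beta>D$, the bracket in (5) is at most $\eta$. Otherwise some $|\beta_a|>K$. By smoothness, for all but a fraction $Ds\le\eta$ of the edges at $w$, no other element of the support of $\beta$ has the same image as $a$. For these edges $\beta_a$ is a coordinate of $\psi_e\beta$. Since $\tilde 1$ is a product over the coordinates and $|\omega^{\beta_a}-1|\ge4|\beta_a|/L$,
$$|\tilde1(\psi_e\beta)|\le\Big|\frac1\ell\sum_{t=0}^{\ell-1}\omega^{-\beta_at}\Big|\le\frac B{2K}\le\sqrt\eta .$$
Adding the three contributions proves the claim.

*Step 4: $\mathbb E_{e,z}V_b(f_i)\le2\eta'$ for each $i$.* Call $I\subseteq[r]$ *heavy* for $u$ if $|I|\le D'$ and $\|\mathbb E[f_i\mid x_I]\|_2^2\ge\eta'$. As $f_i$ has mean zero, heavy sets are nonempty. The conditional expectations for disjoint sets are projections of $f_i$ onto mutually orthogonal subspaces. So a maximal family of disjoint heavy sets has at most $1/\eta'$ members. Its union $J_u$ has at most $D'/\eta'$ elements and meets every heavy set.

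Let $\mathcal E$ be the event, over a uniform edge $e=(u,w)$ and $\beta\sim\mu_w$, that $\deg\beta\le D'$ and $I=\psi_e(\operatorname{supp}\beta)$ meets $J_u$. Outside $\mathcal E$ the bracket in (5) is at most $\eta'$. Indeed, either $\deg\beta>D'$, or $I$ is not heavy and $|\tilde f_i(\psi_e\beta)|^2\le\|\mathbb E[f_i\mid x_I]\|_2^2<\eta'$.

To bound $\Pr[\mathcal E]$, label $u$ by a uniform element of $J_u$. Label $w$ by drawing $\beta\sim\mu_w$ and then a uniform element of its support. Use any label if the set in question is empty. The expected fraction of satisfied edges is at least $\Pr[\mathcal E]\,\eta'/D'^2$, and it is at most $s$. Hence $\Pr[\mathcal E]\le\eta'$, which proves the claim.

Finally, average (4) over $e$ and $z$. By concavity of the square root, the result is at most $4/q+4q\sqrt{3\eta}\le\delta$. □

**Arrays of Tests.** We next arrange outcomes of the test in a square array of constant size. The third summand $\gamma$ will be supplied by quadrants of this array. It is essential that $\kappa$ in the following lemma does not depend on $B$.

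**Lemma 3.** *For every $\delta\in(0,1)$ there is $\kappa\in(0,1/2]$ such that, for all $B,\ell,r,R$, some multiple $T$ of $B$ has the following property. For each $\psi:[R]\to[r]$ there are triples $(x^{ij},y^{ij},b^{ij})\in X\times Y\times\{\pm1\}$, $i,j\in[T]$, satisfying:*

**(i)** *For each $a\in[R]$, the function $(i,j)\mapsto b^{ij}-x^{ij}_{\psi(a)}-y^{ij}_a$ is a linear combination of at most $4\rho T^2$ rectangles of $[T]^2$, with coefficients of absolute value at most $3L$.*

**(ii)** *Let $F_i:X\to\mathbb R$ and $G_j:Y\to\mathbb R$ be nondecreasing in linear orders $\sigma_i$ and $\tau_j$, respectively. Let $\Gamma$ be a linear combination of at most $\kappa T^2$ quadrants of $[T]^2$. Then*
$$\mathbb E_{i,j}\ b^{ij}\,\mathrm{sg}\big(F_i(x^{ij})+G_j(y^{ij})+\Gamma(i,j)\big)\le\mathbb E_{i,j}\ \bar\Phi_\psi(\sigma_i,\tau_j)+2\delta .$$

*Proof.* Choose $\kappa\le1/2$ with $2\sqrt{6\kappa\ln(\mathrm e/\kappa)}\le\delta/2$. There are finitely many maps $\psi$, so it suffices to treat one of them for all large multiples $T$ of $B$. Put $n=T^2$.

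Split each column of $[T]^2$ into runs of $B$ consecutive positions. Draw an independent uniform element of $Y$ for each of the $\rho n$ runs, and let $z^{ij}$ be the element of the run containing $(i,j)$. Given these, draw the triples independently from the distributions $\mathcal D_{\psi,z^{ij}}$.

By (1), the function in (i) differs from $-z^{ij}_a$ in at most $2\rho n$ positions in expectation. The runs are independent, so the variance of this number is at most $Bn$. With probability $1-o(1)$ as $T\to\infty$, the number is therefore at most $3\rho n$ for every $a$. One rectangle for each run and one for each such position then give (i).

For fixed orders, $\mathbb E_{i,j}\Phi_\psi(\sigma_i,\tau_j,z^{ij})$ is an average of $\rho n$ independent variables in $[0,1]$. There are $(|X|!\,|Y|!)^T$ choices of the orders. By Hoeffding's inequality,
$$\mathbb E_{i,j}\Phi_\psi(\sigma_i,\tau_j,z^{ij})\le\mathbb E_{i,j}\bar\Phi_\psi(\sigma_i,\tau_j)+\delta \tag{6}$$
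holds for all choices, except with probability $(|X|!\,|Y|!)^T\exp(-2\delta^2\rho T^2)=o(1)$.

Now condition on all $z^{ij}$ and consider the finite class of functions
$$(i,j,x,y,b)\mapsto b\cdot\mathrm{sg}\big(F_i(x)+G_j(y)+\Gamma(i,j)\big)$$
allowed in (ii). The set of corners of $\Gamma$ can be chosen in at most $(\mathrm e/\kappa)^{\kappa n}$ ways. For each choice, the arguments of $\mathrm{sg}$ form a vector space of dimension at most $\kappa n+T(|X|+|Y|)$, which is at most $2\kappa n$ for large $T$. By (F1), the class produces at most $(\mathrm e/\kappa)^{3\kappa n}$ value vectors on $n$ points.

By (F2), the largest excess of the left side of (ii) over its conditional mean has expectation at most $\delta/2$. This largest excess is nonnegative, since the class contains both $b$ and $-b$. Hence it is at most $\delta$ with probability at least $1/2$. By (2), the conditional mean is bounded by the left side of (6). So (i) and (ii) hold together with probability at least $1/2-o(1)$. □

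**The Reduction to a Grid.** We now place one array for each edge of the label cover instance and repeat the picture in two ways. Interleaved copies ensure that few arrays are disturbed by corners. Copies placed side by side make functions of a single row or column cheap.

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ and integer $\lambda\ge1$ there are a constant $C$ and a deterministic polynomial time reduction with the following properties. It maps a formula to polynomially bounded integers $N,k$ and a set $P$ of at most $Ck$ examples at distinct points of $[N]^2$.*

**(a)** *If the formula is satisfiable, some linear combination of at most $k$ quadrants, with coefficients of absolute value at most $k$, equals the label at every example.*

**(b)** *If it is unsatisfiable and $f$ is any linear combination of at most $\lambda k$ quadrants, then $\mathrm{sg}\circ f$ is correct on at most $(1/2+\varepsilon)|P|$ examples.*

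*Proof.* The constants are chosen in the following order. Let $\delta=\varepsilon/3$, take $\kappa$ from Lemma 3, and put $B=\lceil20\lambda/(\delta\kappa)\rceil$. Take $s,\ell_0$ from Lemma 2, then $r,R,\Delta$ from Theorem 1, and put $\ell=r\ell_0$. Take $T$ and one array for each $\psi$ from Lemma 3. These finitely many arrays depend only on $\varepsilon$ and $\lambda$ and are built into the reduction. Finally put
$$A=\Delta T^2,\qquad M=AB\,(|X|+|Y|).$$

Transform the formula into a label cover instance by Theorem 1. The columns and rows of the grid are, respectively, the tuples
$$(m,u,i,c,x)\in[M]\times U\times[T]\times[A]\times X,\qquad(m',w,j,c,y)\in[M]\times W\times[T]\times[A]\times Y.$$
Number both kinds lexicographically, and let $N$ be the larger of the two counts. For all $m,m'\in[M]$, $e=(u,w)\in E$, $c\in[A]$, and $i,j\in[T]$, take the triple $(x^{ij},y^{ij},b^{ij})$ from the array for $\psi_e$. Put an example with label $b^{ij}$ in column $(m,u,i,c,x^{ij})$ and row $(m',w,j,c,y^{ij})$. These points are distinct. Set
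$$Z=M^2|E|T^2,\qquad k=20\rho Z .$$
Then $|P|=AZ=Ck$ with $C=AB/20$.

We use three names for parts of the construction:

- The *tile* $(m,m')$ is the rectangle of columns beginning with $m$ and rows beginning with $m'$.
- The *block* $(m,m',e)$, for $e=(u,w)$, is the rectangle of columns beginning with $(m,u)$ and rows beginning with $(m',w)$. Different blocks are disjoint.
- The *sheet* $(m,m',e,c)$ consists of the $T^2$ examples of this block that have index $c$. The $M^2|E|A$ sheets partition $P$.

Assume that a labeling $(a_u),(a_w)$ satisfies all edges. Give each column $(m,u,i,c,x)$, viewed as a rectangle, the coefficient $x_{a_u}$. Give each row $(m',w,j,c,y)$ the coefficient $y_{a_w}$. The number of these rectangles is
$$MTA\,(|U||X|+|W||Y|)\le\rho M^2T|E|\le\rho Z .$$
In each block, add the rectangles of Lemma 3(i) for $a=a_w$. Here $I\times J\subseteq[T]^2$ stands for the rectangle of all points of the block with $i\in I$ and $j\in J$. As $\psi_e(a_w)=a_u$, the total equals the label at every example. We have used at most $5\rho Z$ rectangles, hence at most $k$ quadrants. All coefficients have absolute value at most $3L\le k$. This proves (a).

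Conversely, assume that the value of the instance is at most $s$. Let $f$ be a linear combination of at most $\lambda k\le\delta\kappa Z$ quadrants. Call a sheet $(m,m',e,c)$ with $e=(u,w)$ *bad* if at least one of the following holds:

**(I)** Its block contains more than $\kappa T^2$ of the corners.

**(II)** Some corner in its tile lies in a column $(m,u,\cdot,c,\cdot)$ or in a row $(m',w,\cdot,c,\cdot)$.

At most $\delta M^2|E|$ blocks satisfy (I), and they hold at most a fraction $\delta$ of the sheets. One corner causes (II) for at most $2\Delta$ sheets. So the fraction of sheets satisfying (II) is at most $2\Delta\delta\kappa Z/(M^2|E|A)=2\delta\kappa\le\delta$.

Fix a tile. On this tile, a quadrant whose corner lies outside it depends only on the column or only on the row. The contribution of all such quadrants to $f$ can therefore be written as
$$F_{u,i,c}(x)+G_{w,j,c}(y).$$
Choose linear orders $\sigma_{u,i,c}$ and $\tau_{w,j,c}$ in which these functions are nondecreasing. The orders depend on the tile and on the indices shown, but not on an edge.

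Now take a sheet $(m,m',e,c)$ of the tile that is not bad, and a quadrant with its corner in the tile. For each $i$, the columns $(m,u,i,c,\cdot)$ form an interval, and it avoids the corner's column because (II) fails. The same holds for the rows. On this sheet the quadrant is therefore a function of $(i,j)$, namely zero or a quadrant of $[T]^2$.

If its corner lies outside the block, it depends on $i$ alone or on $j$ alone. It then only adds constants to the functions $F_{u,i,c}$ or $G_{w,j,c}$, which remain nondecreasing in the chosen orders. Because (I) fails, at most $\kappa T^2$ quadrants remain. By Lemma 3(ii), the average of $\text{label}\cdot\mathrm{sg}(f)$ over the sheet is at most
$$\mathbb E_{i,j}\,\bar\Phi_{\psi_e}(\sigma_{u,i,c},\tau_{w,j,c})+2\delta .$$

On a bad sheet the average is at most $1$. For each fixed tile and each fixed $c,i,j$, Lemma 2 bounds the mean over $e$ of the nonnegative term $\bar\Phi_{\psi_e}(\sigma_{u,i,c},\tau_{w,j,c})$ by $\delta$. So the average of $\text{label}\cdot\mathrm{sg}(f)$ over $P$ is at most $2\delta+\delta+2\delta$. The fraction of correct examples is thus at most $1/2+5\delta/2\le1/2+\varepsilon$. □

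Since $k$ and $|P|$ are proportional to $|E|$, we may assume below that they exceed any given constant.

### 3.1 Application to Circuits with Two Inputs

For an integer $h\ge2$ put $\Lambda=h^{N+1}$, and place the grid point $(p,p')$ at
$$(\xi_p,\zeta_{p'})=\big(h^p,\ \Lambda^{N-p'}\big)\in\mathbb Z^2 .$$
This is a stretched grid in the sense of [7]. Its coordinates have $O(N^2\log h)$ bits.

**Lemma 4.** *On the stretched grid, every quadrant is computed by a threshold node whose activation vanishes at no grid point. Conversely, every threshold node computes a sum of at most five rectangles.*

*Proof.* For the corner $(p_0,p_0')$ use the inequality
$$\xi\ge\xi_{p_0}-1+\zeta/(2\zeta_{p_0'}).$$
In rows $p'\ge p_0'$ its right side lies strictly between $\xi_{p_0}-1$ and $\xi_{p_0}$. In all other rows it is at least $1+\Lambda/2>\xi_N$. This proves the first claim.

A node that ignores $\xi$ accepts an interval of rows. Any other node accepts, in row $p'$, the columns on a fixed side of a number $t_{p'}=t+t'\zeta_{p'}$. These intervals of columns change monotonically with $p'$, so it suffices to show that at most five different ones occur.

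For the rows with $|t'|\zeta_{p'}\le1$, the numbers $t_{p'}$ lie in an interval of length $1$. It contains at most one $\xi_p$, so these rows give at most two sets of columns. For the remaining rows, the numbers $t_{p'}$ differ pairwise by more than $\Lambda-1\ge\xi_N$. At most one of them lies in $[\xi_1,\xi_N]$, and the others give no columns or all columns. □

**Training Sets of Linear Size.** We can now prove the main result.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ and integer $\lambda\ge1$ there is a constant $C$ such that the following problem is NP-hard. Given $k$ and a set $P$ of at most $Ck$ examples at distinct points of $\mathbb Z^2$, distinguish between these cases:*

**(a)** *Some $(2,k,1)$-$H$-circuit classifies all of $P$ correctly.*

**(b)** *Every $(2,\lambda k,1)$-$H$-circuit has success ratio at most $1/2+\varepsilon$ on $P$.*

*In particular, approximating $m_L$ with relative error smaller than $1/2-\varepsilon$ is NP-hard for $(2,k,1)$-$H$-architectures and loadable training sets of size $O(k)$.*

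*Proof.* Apply Theorem 2 with $21\lambda$ in place of $\lambda$, and move the examples to the stretched grid with $h=2$. For a satisfiable formula, Lemma 4 turns the quadrants into $k$ hidden nodes that load $P$.

For an unsatisfiable formula, consider any $(2,\lambda k,1)$-$H$-circuit. By Lemma 4, each hidden node is a linear combination of at most $20$ quadrants. The constant function is a quadrant too. So the output activation is a linear combination of at most $21\lambda k$ quadrants, and Theorem 2(b) applies. □

The proof works for every $h\ge2$ of polynomial bit length. Appending zero coordinates gives the result for each fixed dimension $n\ge2$. Repeating every example $\lceil k^{3.5}/|P|\rceil$ times leaves all success ratios unchanged and, for large $k$, yields between $k^{3.5}$ and $k^4$ examples. Hence Theorem 3 of [8] holds with $n=2$ and with $1/2-\varepsilon$ in place of $c/k^3$.

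None of the three parameters can be improved:

- *The error bound.* One of the two constant outputs has success ratio at least $1/2$, and so has relative error at most $1/2$.
- *The dimension.* On a finite subset of the line, $(1,k,1)$-$H$-circuits compute exactly the labelings with at most $k$ sign changes. Dynamic programming finds the best of these in polynomial time.
- *The number of examples.* Two parallel hidden nodes can isolate one point. Every set of at most $k/2$ examples at distinct points can therefore be loaded efficiently.

**Sigmoidal and Semilinear Hidden Nodes.** For continuous activation functions we require a separated output and bounded output weights, as [8] does for the sigmoid. Here the bound on the weights may be exponential.

**Definition 2.** *A function $\varphi:\mathbb R\to\mathbb R$ is* sigmoid-like *if it is $1$-Lipschitz and $|\varphi(t)-H(t)|\le1/|t|$ for all $t\neq0$. A* separated $\varphi$-circuit *uses $\varphi$ in place of $H$ in its hidden nodes. It classifies an example correctly if the label times the output activation exceeds $1/2$.*

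Both the standard sigmoid $1/(1+\mathrm e^{-t})$ and the semilinear function $\min\{1,\max\{0,t\}\}$ are sigmoid-like.

**Lemma 5.** *Let $\varphi$ be sigmoid-like, $0<\theta\le1/2$, and $h\ge5/\theta^2$. For every affine $\alpha$, the function $\varphi\circ\alpha$ is within $2\theta$, on the stretched grid, of a constant plus a linear combination of $11$ threshold nodes.*

*Proof.* Write $\alpha=a\xi_p+a'\zeta_{p'}+a''$. Replace each of the first two terms by $0$ whenever its absolute value is at most $\theta$. Call the resulting terms $t,t'$ and put $\tilde\alpha=t+t'+a''$. Then $|\alpha-\tilde\alpha|\le2\theta$.

We claim that at most five pairs $(t,t')$ give $|\tilde\alpha|\le1/\theta$. Two different nonzero values of $t$ differ by more than $(h-1)\theta\ge4/\theta$, and so do two different nonzero values of $t'$. Hence at most three of the pairs have a zero entry.

Any two of the pairs without a zero entry satisfy $|(t_1-t_2)+(t_1'-t_2')|\le2/\theta$. So they differ in both entries, and the two differences agree in absolute value up to a factor $2$. Three such pairs, ordered so that $|t_1'|<|t_2'|<|t_3'|$, would give
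$$(\Lambda-1)|t_2'-t_1'|\le|t_3'-t_2'|\le2|t_3-t_2|\le2h^N|t_2-t_1|\le4h^N|t_2'-t_1'| .$$
This is impossible because $h\ge20$, and the claim follows.

Thus there are numbers $c_1,\dots,c_5$ such that each value of $\alpha$ on the grid lies in some interval $[c_i-2\theta,c_i+2\theta]$ or has absolute value at least $1/\theta-2\theta\ge1/(2\theta)$. Define a step function that equals $\varphi(c_i)$ on the $i$th interval, taking the least such $i$, and equals $H$ elsewhere. It is within $2\theta$ of $\varphi$ at every value of $\alpha$ on the grid. It is a constant plus a linear combination of $11$ closed half-lines, one for each endpoint and one for $0$. □

**Theorem 4.** *Let $\varphi$ be sigmoid-like. Theorem 3 holds for separated $\varphi$-circuits, with output weights of absolute value at most $k$ in case (a) and at most $2^k$ in case (b).*

*Proof.* Use the reduction of Theorem 3 with $11\lambda$ in place of $\lambda$, and with $h=5/\theta^2$ for $\theta=1/(4\lambda k2^k)$. The coordinates still have polynomially many bits.

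For a satisfiable formula, take the circuit given by Theorem 2(a) and Lemma 4. Scale its hidden nodes so that all their activations on the grid have absolute value at least $4k^2$. Replacing $H$ by $\varphi$ changes the output activation by at most $1/4$, so every example is classified correctly.

For an unsatisfiable formula, apply Lemma 5 to each node of a separated $\varphi$-circuit with $\lambda k$ hidden nodes. The output activation changes by at most $\lambda k2^k\cdot2\theta=1/2$. We obtain a $(2,11\lambda k,1)$-$H$-circuit that is correct wherever the given circuit is. Its success ratio is at most $1/2+\varepsilon$. □

## 4 Approximating the Failure Ratio $m_f$

For fixed architectures with varying input dimension and zero input biases, [8] shows that $m_f$ is NP-hard to approximate within any constant. When the number of hidden nodes varies instead, Theorem 3 determines the best possible factor up to lower order terms. Observe that a constant output always achieves $m_f\le|P|/2$.

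**Theorem 5.** *For every $\varepsilon\in(0,1/2)$, it is NP-hard to approximate the minimum failure ratio within $(1/2-\varepsilon)|P|$ for $(2,k,1)$-$H$-architectures and training sets $P$ of size $O(k)$.*

*Proof.* Let $P_0$ be an instance from Theorem 3 with parameters $\varepsilon/2$ and $\lambda=1$, where $|P_0|\ge1/\varepsilon$. Form $P$ by adding a copy of one example with the opposite label, so that an error is unavoidable. In case (a) the least number of errors is $1$, and an approximation within the stated factor makes at most $(1/2-\varepsilon)|P|$ errors. In case (b) every circuit makes at least $(1/2-\varepsilon/2)|P_0|>(1/2-\varepsilon)|P|$ errors. Counting the errors of the returned circuit distinguishes the two cases. □

With a third input that is constantly $1$, the same result holds when the biases of the hidden nodes are fixed to zero.

## 5 Conclusion

Unless P = NP, no polynomial time training algorithm for threshold circuits with one hidden layer can guarantee a success ratio of $1/2+\varepsilon$ on loadable data. This holds with two inputs, a constant number of examples per hidden node, no repeated points, and any constant factor of additional nodes. We obtained the same conclusion for sigmoid-like nodes with a separated output, and an optimal bound for the failure ratio.

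Our constant $C$ is very large as a function of $\varepsilon$ and $\lambda$, and we have not determined the best dependence. The coordinates of the examples have polynomial length but exponential magnitude. The proof for continuous activations also needs the separation of the output, and we do not know whether this condition can be dropped.
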